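# Autonomous exploration in CMPs that keep changing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning to navigate in a controlled Markov process (CMP) with countably many states and changing transition probabilities. The existing guarantee charges each change at least the cost of relearning the whole environment. We give an algorithm that, on every time interval, learns to reach all states that stay robustly reachable, however many other states appear and disappear over time. Beyond a polynomial cost per interval, each change adds only $\tilde O(L/\epsilon^2)$ steps, where $L$ is the exploration radius and $\epsilon$ the accuracy. This cost is independent of the numbers of states and actions, and it is optimal up to logarithmic factors. It cannot be achieved under the weaker condition that only the reachable states and the policies for them stay fixed.

## 1 Introduction

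An agent that lives for a long time in a large environment sees many changes. Most of them do not affect where it can reliably go: a shortcut closes, an obstacle moves, or a side room opens for a while. The agent should not have to relearn its surroundings after each such change. Nor should an endless supply of short-lived states distract it, a danger known in curiosity-driven learning as the noisy-TV problem (Burda et al., 2019).

Lim and Auer (2012) formalized autonomous exploration as finding all states that are incrementally reachable in $L$ steps, together with policies that reach them in $(1+\epsilon)L$ steps. Their bound for a stationary CMP was improved by Tarbouriech et al. (2020), Cai et al. (2022) and Chen et al. (2023). With $S$ such states and $A$ actions, $\Omega(LSA/\epsilon^2)$ steps are necessary (Cai et al., 2022).

Gajane et al. (2019) introduced the non-stationary problem. They count *exploration steps*, the steps at which the learner's states and policies are not valid for the current CMP. For $F$ changes they state a bound of $\tilde O(F^2S^2A^2L^6/\epsilon^6)$, and they leave lower bounds open. They describe a change as something that affects the reachable states or the acceptable policies, but their $F$ counts every change of any transition probability.

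We ask which changes really have to be paid for by relearning. Call a state *persistent* on an interval if it is incrementally reachable in $L$ steps even when an opponent switches among the CMPs of that interval at will. Our results are as follows.

- One algorithm learns the persistent states of every interval, apart from a polynomial number of steps plus $\tilde O(L/\epsilon^2)$ steps per change (Theorem 2). The polynomial involves only the number of states reachable at any one time. The number of states that are ever reachable is unrestricted.
- Consequently the number of exploration steps is $\tilde O(F^*S^4A^2L^5/\epsilon^5+FL/\epsilon^2)$, where $F^*\le F$ counts only significant changes (Theorem 3). It is possible that $F^*=1$ although the CMP never repeats and its total variation is unbounded.
- The cost $L/\epsilon^2$ per change is necessary up to logarithmic factors, even when $F^*=1$ (Theorem 4). If only the reachable states and their policies are fixed, the cost per change can be nearly $LS$ (Theorem 5).

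Dynamic regret bounds in reinforcement learning usually depend on the number of changes or on their total variation (Wei and Luo, 2021; Gerogiannis et al., 2026). For bandits it suffices to count switches of the best arm (Suk and Kpotufe, 2022; Abbasi-Yadkori et al., 2023). The closest work on adversarial transitions is by Lim et al. (2013), Tian et al. (2021) and Schlisselberg et al. (2026). These papers bound a cumulative regret for one task on a given finite state space. Here the goals must be discovered among unboundedly many transient states, and the policies for all goals must be valid at the same time.

## 2 Problem Setting

The state space $\mathcal S$ is countable, there are $A\ge2$ actions, and $s_0$ is the starting state. The transition at time $t$ follows the kernel $P_t$. The sequence $P_1,P_2,\dots$ is arbitrary, unknown and fixed in advance. Throughout, $L\ge1$ and $0<\epsilon\le1$.

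**Assumption 1.** One action, RESET, leads from every state to $s_0$ under every $P_t$.

Policies may be randomized and history-dependent. A *policy on $U$* plays RESET outside $U$. We write $\tau_P(g|\pi)$ for the expected time that $\pi$ needs to reach $g$ from $s_0$ under a fixed kernel $P$. The policy is *acceptable* for $g$ if this time is at most $(1+\epsilon)L$.

**Definition 1 (Incrementally reachable states).** $\mathcal S^\to_L(P)$ is the smallest set $Z\ni s_0$ that contains every $g$ for which some policy $\pi$ on $Z$ has $\tau_P(g|\pi)\le L$.

This set is finite and agrees with the original definition by partial orders (Lim and Auer, 2012, Proposition 6; Chen et al., 2023, Lemma 1).

**Definition 2 (Exploration steps; Gajane et al., 2019).** Before acting at time $t$, the learner reports a set $\mathcal K_t$ and policies $\pi_{t,g}$. Time $t$ is an *exploration step* unless $\mathcal K_t\supseteq\mathcal S^\to_L(P_t)$ and $\pi_{t,g}$ is acceptable under $P_t$ for every $g\in\mathcal K_t$.

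The next definition uses the Bellman inequality of robust dynamic programming (Iyengar, 2005).

**Definition 3 (Persistent states).** Let $I$ be a time interval. A *certificate* for $g$ on $U$ consists of a stationary, possibly randomized policy $\pi$ on $U$ and a function $V:\mathcal S\to[0,L+1]$ such that $V(g)=0$, $V(s_0)\le L$, and

$$V(s)\ \ge\ 1+\sum_{a,s'}\pi(a|s)P_t(s'|s,a)V(s')\qquad\text{for all } s\ne g,\ t\in I.\tag{1}$$

Let $R^0=\{s_0\}$, and obtain $R^d$ by adding to $R^{d-1}$ all states that have a certificate on $R^{d-1}$. The set of *persistent* states is $\mathcal R_L(I)=\bigcup_dR^d$. The *depth* of a persistent state is the least $d$ for which it lies in $R^d$.

Inequality (1) gives $\tau_{P_t}(g|\pi)\le L$, so $\mathcal R_L(I)\subseteq\mathcal S^\to_L(P_t)$ for every $t\in I$. Equality holds if the kernel is constant on $I$. In that case the optimal hitting times over policies on $U$, which are at most $L+1$ by Assumption 1, form a certificate with their greedy policy.

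Persistence is much weaker than stationarity. Actions that the certificates do not use may change arbitrarily, and those they use may change in any way that respects (1). For example, a room with two doors can be persistent if at each time at least one door is open.

**Definition 4 (Significant changes).** Let $L'=(1+\epsilon/3)L$. An interval $I$ is *quiet* if $\mathcal S^\to_\lambda(P_t)=\mathcal R_\lambda(I)$ for all $t\in I$ and both $\lambda\in\{L,L'\}$. We let $F^*$ be the least number of quiet intervals that partition $[1,T]$.

Let $F_I$ be the number of maximal stretches of constant kernel in $I$, and let $F=F_{[1,T]}$. Each such stretch is quiet, so $F^*\le F$. Finally, let

$$S_I=\max_{t\in I}\,\bigl|\mathcal S^\to_{(1+\epsilon)L}(P_t)\bigr|.$$

The notation $\tilde O$ hides polylogarithmic factors in $A$, $L$, $T$, $1/\epsilon$ and $1/\delta$.

**Introduction to Exp3.P.** Our only external subroutine is the bandit algorithm Exp3.P of Auer et al. (2002). We use the following guarantee.

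**Theorem 1** (Bubeck and Cesa-Bianchi, 2012, Theorem 3.2). *Let Exp3.P be tuned for $N$ rounds, $A$ actions and confidence $\delta'$. Against any non-oblivious sequence of loss vectors $\ell_i\in[0,1]^A$, with probability at least $1-\delta'$ its actions $a_i$ satisfy*

$$\sum_{i=1}^N\ell_i(a_i)\le\min_a\sum_{i=1}^N\ell_i(a)+5.15\sqrt{NA\ln(A/\delta')}.$$

## 3 Algorithm for learning the persistent states

Our algorithm, PERSIST, takes from Gajane et al. (2019) the division of labor between building streams and checks. Unlike their algorithm, it never tries to detect a change.

Given a horizon $T\ge2$ and $\delta\in(0,1)$, set

$$\gamma=\frac{\epsilon L}{16},\qquad \iota=\ln\frac{10ALT^4}{\delta},\qquad J=\lceil\log_2T\rceil,\qquad H=\Bigl\lceil(L+1)\ln\frac{L^2}{\gamma}\Bigr\rceil,$$

$$G=H+L+1,\qquad m=\Bigl\lceil\frac{2G^2\iota}{\gamma^2}\Bigr\rceil,\qquad N=\Bigl\lceil\frac{81A\iota G^2H^2}{\gamma^2}\Bigr\rceil,\qquad q=\lceil AL\iota\rceil.$$

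Note that $G\ge3L$. For each *size* $n\in\{2,4,\dots,2^J\}$, set

$$M_n=\lceil3nNGH/\gamma\rceil,\qquad E_n=2n^2qM_n,\qquad D_n=32nE_n,\qquad W_n=40JD_n.$$

**Blocks and episodes.** Time is cut into *blocks* of $2m$ *slots*, and each slot has $H+2$ steps. An *episode* with goal $g$ fills one slot. It starts with RESET and then follows a policy until $g$ is reached or $H$ steps have passed. Its *cost* is the number of policy steps if $g$ is reached, and $G$ otherwise. On reaching $g$ the agent takes one uniformly random action, whose outcome is called a *probe* from $g$. The rest of the slot is filled with RESET.

**Pilots.** A *pilot* of size $n$ learns a policy for one goal $g$. It has an *allowed set* $U\ni s_0$ with $|U|\le n$, which may shrink between blocks. All states outside $U\cup\{g\}$ are represented by one symbol $\bot$.

The *nodes* of the pilot are the pairs $(s,h)$ with $s\in U\cup\{g,\bot\}$ and $0\le h\le H$, where $h$ counts steps. *Terminal* nodes have fixed values: $Y(g,h)=h$, and $Y(s,H)=G$ for $s\ne g$. So the cost of an episode is the value of its last node. Every other node is *inner* and has a value $Y$, initially $0$, and a copy of Exp3.P tuned for $N$ rounds and confidence $e^{-\iota}$. The pilot's policy draws each action from the current distribution of the copy at the current node. At $\bot$ every action is executed as RESET.

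The pilot is *trained* on an episode $x_0,x_1,\dots$ as follows. Each inner node $x_h$ records the *target* $Y(x_{h+1})$, using the values from before the episode. It passes the loss $Y(x_{h+1})/G$ for the chosen action to its copy of Exp3.P. When a node $x$ has collected $N$ targets, with mean $\bar y$, its *phase* ends. It then sets

$$Y(x)\leftarrow\max\{Y(x),\ \bar y-\gamma/H\},\tag{2}$$

discards the targets and restarts Exp3.P. This is a form of V-learning (Bai et al., 2020; Tian et al., 2021) with the batched monotone updates of Strehl et al. (2006).

**Trials.** A *trial* of a pilot runs its policy, unchanged, in all $2m$ slots of a block. The slots are paired. In each pair a fair coin makes one slot a *test* slot and the other a *reserve* slot. The trial *fails* if the mean cost of the test slots exceeds $L+6\gamma$. Only then is the pilot trained, and only on one uniformly chosen reserve slot. A pilot of size $n$ is *retired* at its $M_n$-th failure. Pilots for $s_0$ have cost $0$ and never fail.

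---

**Figure 1: PERSIST**

Independently for each block, give it to each of the $J$ streams with probability $1/(4J)$, use it for a check with probability $1/4$, and idle otherwise.

**Building stream of size $n$.** The stream performs one *run* after another in the blocks it receives. A run keeps a list $\Lambda$ of states with *levels*, initially just $s_0$ at level $0$. Each other member has a pilot of size $n$, whose allowed set is the set of current members of lower level. The list is ordered by level, with ties broken by a fixed rule.

1. For stage $j=1,\dots,n$:
   - **(a) Discovery.** For each $u$ in $\Lambda$ at the start of the stage, run trials of its pilot until $q$ probes from $u$ have been seen or $u$ is deleted. Keep at most the first $q$ probes from each $u$. Then insert the kept states that are not in $\Lambda$, at level $j$ and with new pilots.
   - **(b) Pruning.** While $|\Lambda|>n$, run a trial for a state chosen uniformly from the first $n+1$ members.
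2. **Confirmation** (counted as part of stage $n$). Run $D_n$ trials, each for a uniformly chosen member. Then output $\Lambda$.

When the pilot of $u$ is retired in stage $j$, delete $u$ if its level is $j$. Otherwise raise its level by one and give it a new pilot.

Let $O_n$ be the latest output of the stream, initially $\{s_0\}$.

**Check.** Each state $g$ has a separate *reporting pilot* of each size, initially with allowed set $\{s_0\}$. It also has a pointer $\nu(g)$ to one size, initially $2$. These are created when first needed.

1. Choose a size $k$ uniformly and $g\in O_k$ uniformly. Run a trial of the reporting pilot of $g$ of size $\nu(g)$.
2. If this pilot is retired, replace it by a new one whose allowed set is a copy of $O_{\nu(g)}$.
3. If the trial failed, advance $\nu(g)$ cyclically to the next size.

**Report** (fixed during each block). The policy $\pi_{t,g}$ repeatedly runs the reporting pilot of size $\nu(g)$ for $H$ steps and then plays RESET. A completed run of stream $k$ is *recent* if its first block is among the last $2W_k$ blocks. The set $\mathcal K_t$ is the output of the recent run that started last, or $\{s_0\}$ if there is none.

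---

**Theorem 2.** *With probability at least $1-\delta$, the following holds for every interval $I\subseteq[1,T]$. At all but*

$$\tilde O\left(\frac{S_I^4A^2L^5}{\epsilon^5}+\frac{F_I\,L}{\epsilon^2}\right)$$

*steps $t\in I$, the report of PERSIST satisfies both:*

1. *$\mathcal R_L(I)\subseteq\mathcal K_t\subseteq\mathcal S^\to_{(1+\epsilon)L}(P_{t'})$ for some $t'\in I$;*
2. *$\pi_{t,g}$ is acceptable under $P_t$ for every $g\in\mathcal R_L(I)$.*

**Theorem 3.** *There is an algorithm, made of two copies of PERSIST, with the following guarantee. With probability at least $1-\delta$, for every partition of $[1,T]$ into quiet intervals $I_1,I_2,\dots$, the number of exploration steps is*

$$\tilde O\left(\sum_f\frac{S_{I_f}^4A^2L^5}{\epsilon^5}+\frac{F\,L}{\epsilon^2}\right).$$

Neither algorithm needs to know $S_I$, $F$ or $F^*$. Knowledge of $T$ can be removed by restarting at the times $2^i$ with confidence $\delta/(2i^2)$. This splits each interval into $O(\log T)$ pieces, and passing to a subinterval can only enlarge $\mathcal R_L$.

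The bound of Gajane et al. (2019) is the square of $F$ times the stationary bound of Lim and Auer (2012), which Cai et al. (2022) restate with $S^2$ in place of $S$. With that restatement, Theorem 3 improves on it, up to logarithms, even when $F^*=F$. With the original statement, it does so once $F^2\ge F^*S^2$.

The next three results show which features of Theorem 3 are unavoidable. They are proved in Appendices I to III.

**Theorem 4.** *Let $L\ge2$, $\epsilon\le1/3$, $F\ge2$ and $k=\lceil\log_2F\rceil+1$. Suppose that $r=\lfloor L/(1152\,\epsilon^2k^4)\rfloor\ge1$, and let $T=Fr$. For every learner there is a sequence of at most $F$ CMPs, with two states, three actions and $F^*=1$, on which the expected number of exploration steps is at least $Fr/(4k)$.*

This is $\Omega(FL/(\epsilon^2\log^5F))$ for all $F$ up to $\exp(c(L/\epsilon^2)^{1/4})$, where $c>0$ is a constant. So no polynomial first term can absorb it.

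**Theorem 5.** *Let $F\ge2$ and $\ell=\lceil\log_8F\rceil+1$, and let $L\ge2\ell+2$ and $w\ge144$ be integers. For every learner there is a sequence of at most $F$ deterministic CMPs, with at most $L+\ell w$ states and $2w+1$ actions, such that:*

- *every state lies in $\mathcal S^\to_L(P_t)$ for every $t$;*
- *one fixed family of stationary policies reaches all states within $L$ steps under every $P_t$;*
- *the expected number of exploration steps is at least $\frac12F\lfloor Lw/32\rfloor$.*

Thus the common function $V$ in Definition 3 cannot be dropped.

**Proposition 1.** *Let $L=2$ and $\epsilon=1/6$. Suppose that on every sequence with two states, three actions and $F\le2$, a learner has at most $B$ exploration steps in $[1,T]$ with probability at least $3/4$. Then $B=\Omega(\log T)$.*

In particular, Theorem 2 of Gajane et al. (2019), which has no dependence on $T$, cannot hold exactly as stated. Their Lemma 4 controls the false alarm probability in one window of a test that is repeated indefinitely.

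**Motivating factors for the construction**

- *A change must not undo progress.* Pilots learn only from failures, as in mistake-driven learning (Littlestone, 1988). The random pairing makes the training episode expensive on average without biasing its transitions, even if the kernel changes inside the block.
- *Transient states must be forgotten.* A list longer than $S_I$ always contains a state with a bad policy, so pruning makes progress.
- *Persistent states must survive.* A persistent state may be found early through a transient shortcut. Raising levels one at a time, as in the decremental search of Even and Shiloach (1981), lets it settle at a level no greater than its depth.

## 4 Analysis and Proof of Theorems 2 and 3

We first show that a pilot whose allowed set supports a certificate is never retired. From this we deduce that every run keeps all persistent states. We then bound the duration of a run and count the blocks with a wrong report.

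Each concentration bound below fails with probability at most $e^{-\iota}$. The lemmas are stated on the event that none of them fails, and the union bound is taken in Section 4.5.

Call an $H$-step policy *fit* for $g$ in block $b$ if its expected cost, averaged over the slots of $b$, is at most $L+8\gamma=(1+\epsilon/2)L$. Each slot begins with RESET and the kernels are fixed in advance, so the episodes of a trial are independent given the past.

### 4.1 Bounding the failures of a single pilot

**Lemma 1.**

1. *A trial of an unfit policy fails with probability at least $1/2$.*
2. *A trial that does not fail yields a probe.*
3. *If the kernel equals $P$ throughout a block, then a fit policy, repeated with a RESET after every $H$ steps, is acceptable under $P$.*

*Proof.* For an unfit policy, the test mean is an average of $m$ independent variables in $[0,G]$, and its expectation exceeds $L+8\gamma$. Claim 1 follows from Hoeffding's inequality. Claim 2 holds because $L+6\gamma<G$.

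For claim 3, let $c\le(1+\epsilon/2)L$ be the expected cost and $\rho$ the probability of not reaching the goal. Then $\rho\le c/G\le1/2$. One attempt, including the RESET after a miss, takes $c-\rho L$ steps in expectation. The hitting time is therefore

$$\frac{c-\rho L}{1-\rho}=L+\frac{c-L}{1-\rho}\le(1+\epsilon)L.\qquad\square$$

For every interval $I$ and every $g\in\mathcal R_L(I)$ of depth $d\ge1$, fix one certificate $(\pi,V)$ for $g$ on $R^{d-1}$.

**Lemma 2.** *Let $g\in\mathcal R_L(I)$ have depth $d\ge1$. A pilot for $g$ is not retired as long as all its trials take place within $I$ and with an allowed set containing $R^{d-1}$.*

*Proof.* Suppose that such a pilot of size $n$ fails $M=M_n$ times. Let $c_1,\dots,c_M$ be the costs of its training episodes. We derive contradictory bounds on their sum.

**Step 1: the values stay small.** Put $V(\bot)=V(s_0)+1$ and

$$\kappa_h=L\Bigl(\frac L{L+1}\Bigr)^{H-h},\qquad Y^*(s,h)=h+(1+\kappa_h)V(s).$$

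We claim that $Y\le Y^*$ at all times. This is true initially. At the terminal nodes it holds because $V(g)=0$ and $V(s)\ge1$ for $s\ne g$.

A state represented by $\bot$ lies outside $R^{d-1}$, so by (1) its $V$-value is at least $V(\bot)$. Hence (1) stays true when such successors are replaced by $\bot$. It also holds at $\bot$ itself. Since $V\le L+1$, one step of $\pi$ from an inner node $(s,h)$, at any time in $I$, satisfies

$$\mathbb E\,V(s')\le V(s)-1\le\tfrac L{L+1}V(s),\qquad\text{and so}\qquad\mathbb E\,Y^*(s',h+1)\le Y^*(s,h).\tag{3}$$

Reveal each trial in this order: the coins, the test slots, the index of the training slot, the training episode step by step, and then the other slots. By independence of the slots, the training episode is then an ordinary run of the pilot's policy. At each of its visits to a node $x=(s,h)$, imagine that a successor $x'_a$ is drawn for every action $a$, independently of the action chosen. The vectors $\ell(a)=Y(x'_a)/G$ define a non-oblivious bandit problem at $x$.

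Consider a completed phase of $x$ during which $Y\le Y^*$. By (3), each of the quantities $\sum_a\pi(a|s)\ell_i(a)$ has conditional mean at most $Y^*(x)/G$. Their sum over the phase is at least $\min_a\sum_i\ell_i(a)$. Theorem 1 and the Azuma–Hoeffding inequality give

$$\bar y\le Y^*(x)+5.15\,G\sqrt{2A\iota/N}+G\sqrt{\iota/(2N)}\le Y^*(x)+\gamma/H.$$

So update (2) preserves $Y\le Y^*$, which proves the claim. In particular,

$$Y(s_0,0)\le L+L^2e^{-H/(L+1)}\le L+\gamma.$$

**Step 2: an upper bound on the costs.** The cost of a training episode equals $Y(x_0)+\sum_h\bigl(Y(x_{h+1})-Y(x_h)\bigr)$. Sum this over the $M$ episodes and group the differences by the node $x_h$.

By (2), a completed phase contributes at most $N(Y_{\rm new}-Y_{\rm old})+N\gamma/H$. For each node, the first terms add up to at most $NG$, and the unfinished phase contributes at most $NG$. There are at most $2nH$ inner nodes and at most $MH$ visits to them. Therefore

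$$\sum_{i=1}^Mc_i\le M(L+\gamma)+M\gamma+4nNGH<M(L+4\gamma).$$

**Step 3: a lower bound on the costs.** Now reveal each trial in a different order: all episodes, then the coins, then the index of the training slot. Given the episodes, the test mean minus the reserve mean is an average of $m$ independent symmetric variables in $[-G,G]$. It exceeds $\gamma$ with probability at most $e^{-m\gamma^2/(2G^2)}\le e^{-\iota}$.

So in every failed trial the reserve mean exceeds $L+5\gamma$. Given the episodes and the coins, the cost of the training episode has exactly this mean. Since $M\ge G^2\iota/\gamma^2$, the Azuma–Hoeffding inequality gives

$$\sum_{i=1}^Mc_i\ge M(L+5\gamma)-G\sqrt{M\iota/2}\ge M(L+4\gamma).$$

This contradicts Step 2. $\square$

### 4.2 Analyzing a single building run

**Lemma 3.** *A run of the stream of size $n$ has at most $E_n$ failed trials. If it starts and ends within $I$, its output has at most $n$ states and contains $\mathcal R_L(I)$.*

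*Proof.* In stage $j$, an allowed set consists of members of level below $j$. These were in the list at the start of the stage, when it had at most $n$ members. Levels never decrease and states are inserted only at the top level. So allowed sets have size at most $n$ and can only shrink, as pilots require.

A run makes at most $n^2q$ insertions. A state promoted from level $i$ was in the list at the end of stage $i$, so there are at most $n$ promotions from each level. The run thus creates at most $n^2q+n^2\le2n^2q$ pilots for goals other than $s_0$. Each fails at most $M_n$ times, which proves the first claim.

For the second claim, we prove the following by induction on $d\le n$: *from the end of the discovery step of stage $d$ on, every state of depth $d$ is in the list with level at most $d$.* The state $s_0$ has level $0$ throughout, which covers $d=0$.

Let $g$ have depth $d\ge1$ and certificate $(\pi,V)$. Let $u$ minimize $V$ over $R^{d-1}$. States outside $R^{d-1}\cup\{g\}$ have value at least $1+V(s_0)$, so $u$ minimizes $V$ over all states other than $g$. If $p_t$ is the probability that $\pi$ moves from $u$ to $g$ at time $t\in I$, then (1) gives

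$$V(u)\ge1+(1-p_t)V(u),\qquad\text{so}\qquad p_t\ge\frac1{V(u)}\ge\frac1L.$$

Thus every probe from $u$ equals $g$ with conditional probability at least $1/(AL)$. By induction $u$ is never deleted, so it receives $q$ probes in stage $d$. They all miss $g$ with probability at most $e^{-\iota}$. Hence $g$ is in the list after this discovery step, with level at most $d$.

From then on, $g$ can be deleted or exceed level $d$ only after one of its pilots at level exactly $d$ is retired. Such a pilot is created in stage $d$ or later. By induction its allowed set always contains $R^{d-1}$, so Lemma 2 rules out its retirement. This completes the induction.

If some persistent state had depth greater than $n$, there would be states of every depth $0,\dots,n$. The pruning step of stage $n$ could then not end within $I$. So the output contains $\mathcal R_L(I)$, and it has at most $n$ states by construction. $\square$

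### 4.3 Bounding the duration of a run

Call a block $b$ *regular* if the kernel is a constant $P$ on it, and in that case put $Z_b=\mathcal S^\to_{(1+\epsilon)L}(P)$. By Lemma 1(3) and Definition 1,

$$\text{no state outside $Z_b$ has a policy on $Z_b$ that is fit in } b.\tag{4}$$

If a list $\Lambda$ is not contained in $Z_b$, its first member outside $Z_b$ has an allowed set inside $Z_b$. By (4), the policy of that member is unfit.

We also use a standard inequality. Let $\xi_b\in\{0,1\}$ be adapted, and let $p_b$ be a predictable lower bound on its conditional mean. Then $\exp\sum_b(p_b/2-\xi_b)$ is a supermartingale. Hence, for any fixed range of blocks, with probability at least $1-e^{-\iota}$,

$$\sum_b\xi_b\ \ge\ \frac12\sum_bp_b-\iota.\tag{5}$$

From now on fix $I$, and let $n$ be the least power of two with $n\ge\max\{2,S_I\}$. We may assume $n\le2^J$, since otherwise Theorem 2 is trivial for $I$. Let $\Phi\le F_I$ be the number of irregular blocks within $I$.

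**Lemma 4.** *Every range of blocks within $I$ that contains $W_n$ regular blocks contains a complete run of the stream of size $n$.*

*Proof.* We first bound the number of regular blocks within $I$ that a single run can use.

By Lemma 1(2) and Lemma 3, discovery uses at most $n^2q+E_n\le2E_n$ blocks. In a regular pruning block we have $|Z_b|\le n$, so the first member outside $Z_b$ is among the first $n+1$ members. By Lemma 1(1), the trial fails with probability at least $1/(2(n+1))\ge1/(4n)$. If there are $X$ such blocks, then (5) and Lemma 3 give $X/(8n)-\iota\le E_n$, so $X\le16nE_n$. Together with confirmation, the run uses at most $2D_n$ regular blocks within $I$.

By (5), the stream receives at least $W_n/(8J)-\iota>4D_n$ regular blocks of the range. These belong to at least three runs, and the second of them lies entirely in the range. $\square$

### 4.4 Bounding the blocks with a wrong report

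**Lemma 5.** *In all but $2W_n+162J\Phi$ blocks within $I$, the reported set satisfies $\mathcal R_L(I)\subseteq\mathcal K_t\subseteq Z_{b'}$ for some regular block $b'$ within $I$.*

*Proof.* Discard the first $2W_n$ blocks. Also discard each block for which more than half of the preceding $2W_n$ blocks are irregular. By double counting, there are at most $2\Phi$ of the latter. At every remaining block, Lemma 4 provides a recent run that started within $I$. The reported run started no earlier, so its output contains $\mathcal R_L(I)$ by Lemma 3.

Call a run within $I$ *spoiled* if more than half of its confirmation blocks are irregular. A spoiled run of size $k$ uses more than $D_k/2$ irregular blocks and is reported for at most $2W_k=80JD_k$ blocks. Different runs use different blocks, so spoiled runs are reported for at most $160J\Phi$ blocks in total.

Now take an unspoiled run of size $k$. Suppose its output is not contained in $Z_b$ for any of its regular confirmation blocks $b$. The list only shrinks during confirmation, so in each such block some member has an unfit policy. The trial then fails with probability at least $1/(2k)$. By (5), the run has at least $D_k/(8k)-\iota=4E_k-\iota>E_k$ failures. This contradicts Lemma 3. $\square$

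**Lemma 6.** *In all but $W_n+\Phi+64J^2n^2M_n$ blocks within $I$, the pilot selected by $\nu(g)$ has a fit policy for every $g\in\mathcal R_L(I)$.*

*Proof.* Discard the first $W_n+\Phi$ blocks. By Lemmas 3 and 4, we have $O_n\supseteq\mathcal R_L(I)$ throughout the rest of $I$. In particular $|\mathcal R_L(I)|\le n$.

Fix $g\in\mathcal R_L(I)$. If its reporting pilot of size $n$ is retired in the rest of $I$, then by Lemma 2 the replacement lasts until the end of $I$. So the reporting pilots of $g$ of size $n$ fail at most $2M_n$ times in that period. The pointer advances at every failure, so at most $J(2M_n+1)\le3JM_n$ checks of $g$ fail. Summing over $g$, at most $3JnM_n$ checks of persistent states fail.

Suppose the selected policy of some persistent state is unfit in a block. That state is checked with probability at least $1/(4Jn)$, and the check then fails with probability at least $1/2$. If there are $X$ such blocks, (5) gives $X/(16Jn)-\iota\le3JnM_n$. Hence $X\le64J^2n^2M_n$. $\square$

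### 4.5 Proof of Theorem 2

We first count the concentration bounds.

- Lemma 2 uses at most $1+T^2$ bounds for each of at most $T$ phases. It also uses one bound for each trial and one for each pilot that is ever tried.
- Lemma 3 uses one bound for each interval, each of at most $T$ sequences of probes, and each persistent $g$ whose state $u$ is being probed. There are at most $AL$ such $g$, because each has probe probability at least $1/(AL)$.
- Inequality (5) is applied on at most $T^2$ ranges to $2J+T^2$ sequences. These are the regular blocks received by each stream, the failures of each stream, and the failed checks of persistent states for each interval.

The total is at most $10ALT^4$, so all the bounds hold together with probability at least $1-\delta$.

In a regular block that is not excluded by Lemma 5 or Lemma 6, both claims of the theorem hold, the second by Lemma 1(3). The excluded blocks, the irregular blocks and the two partial blocks at the ends of $I$ number

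$$O\bigl(W_n+J^2n^2M_n+JF_I\bigr).$$

We have $n\le2S_I$, $M_n=\tilde O(nAL^3/\epsilon^3)$ and $W_n=\tilde O(n^4A^2L^4/\epsilon^3)$. Each block has $2m(H+2)=\tilde O(L/\epsilon^2)$ steps. Multiplying gives the bound. $\square$

*Remark.* Lemmas 4 to 6 use regularity only through (4) and the bound $|Z_b|\le n$. If $\mathcal S$ is finite, we may therefore declare every block regular, with $Z_b=\mathcal S$. The policies for all persistent states are then fit in all but $\tilde O(|\mathcal S|^4A^2L^4/\epsilon^3)$ blocks of $I$, even if the kernel changes at every step.

### 4.6 Proof of Theorem 3

Run one copy of PERSIST with parameters $(L,\epsilon/3,\delta/2)$ and one with $(L',\epsilon/3,\delta/2)$. The analysis remains valid if $H$ and $m$ are increased, so we can give both copies the same blocks. A fair coin assigns each block to one copy while the other idles. Every slot starts with RESET, so each copy behaves exactly as in Theorem 2.

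Report the set of the first copy and the policies of the second. Let $I$ be quiet, and let $t\in I$ be a step that is exceptional for neither copy. Then, for some $t'\in I$,

$$\mathcal S^\to_L(P_t)=\mathcal R_L(I)\subseteq\mathcal K_t\subseteq\mathcal S^\to_{L'}(P_{t'})=\mathcal R_{L'}(I).$$

Under $P_t$, the second copy reaches each state of $\mathcal R_{L'}(I)$ in at most $(1+\epsilon/3)L'\le(1+\epsilon)L$ expected steps. So $t$ is not an exploration step. It remains to sum Theorem 2 over the partition. The sum $\sum_fF_{I_f}$ is at most $F$ plus the number of intervals, and the latter part is absorbed by the first term. $\square$

## 5 Concluding remarks

We showed that an agent can find and keep the robustly reachable part of an infinite environment while the rest keeps changing. A change that preserves the certificates costs about as much as evaluating a single policy, and this is optimal up to logarithmic factors. A change that preserves only the policies can cost nearly as much as visiting every state.

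We have not shown that the first term of Theorems 2 and 3 is optimal, and it is well above the best stationary bounds. Determining the smallest polynomial compatible with a cost of $\tilde O(L/\epsilon^2)$ per change remains open. So does the case of changes chosen in response to the agent's actions.

## Appendix I. Proof of Theorem 4

We use two priors with matching moments, in the manner of Lepski et al. (1999).

**Construction.** The states are $s_0$ and $g$. At $s_0$, action $a\in\{1,2\}$ leads to $g$ with probability $p_a$ and stays at $s_0$ otherwise. The third action is RESET, and every action at $g$ leads to $s_0$.

Let $X+k$ be binomial with parameters $2k$ and $1/2$, and put

$$p(X)=\frac{1+3\epsilon(X^2-1)}L.$$

This lies in $[0,1]$ because $\epsilon\le1/3$, $L\ge2$ and $r\ge1$. We have $\mathbb E[(-1)^Xf(X)]=0$ for every polynomial $f$ of degree below $2k$. So the laws of $p(X)$ given that $X$ is odd and given that $X$ is even have the same moments of all orders below $k$.

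Choose a secret action $i\in\{1,2\}$ uniformly. In each of $F$ segments of length $r$, independently draw $p_i$ from the odd law and the other probability from the even law. Then $p_i\ge1/L$ always. Action $i$ with $V(s_0)=L$ is a certificate, so $F^*=1$.

**Critical segments.** Let $p=1/L$ and $p'=(1-3\epsilon)/L$. Call a segment *critical* if the secret action has probability $p$ and the other action has probability $p'$. Since $\binom{2k}k4^{-k}\ge1/(2\sqrt k)$, both $\mathbb P(|X|=1\mid\text{odd})$ and $\mathbb P(X=0\mid\text{even})$ are at least $1/\sqrt k$. So a segment is critical with probability at least $1/k$, independently of $i$ and of earlier segments.

No policy is acceptable under both $(p,p')$ and $(p',p)$. To see this, fix the sequence of actions it plays before reaching $g$. By the AM–GM inequality, its probability of not having arrived after $h$ steps, averaged over the two CMPs, is at least $\rho^h$, where

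$$\rho=\sqrt{(1-p)(1-p')}\ge1-\frac{1-\epsilon}L.$$

The average of the two hitting times is thus at least $L/(1-\epsilon)>(1+\epsilon)L$. Averaging over action sequences covers randomized policies.

**Indistinguishability.** For each segment and each of the two actions, give the learner a table of $r$ independent outcomes. This only adds information. Put $\theta=(p(X)-p)/\sqrt{p(1-p)}$, so that $r\theta^2\le18r\epsilon^2k^4/L\le1/64$.

Relative to $\mathrm{Bernoulli}(p)^r$, a table has density $\prod_{j=1}^r(1+\theta\chi_j)$, where the $\chi_j$ are the standardized outcomes. Products of distinct $\chi_j$ are orthonormal. The squared $L^2$ distance between the odd and the even mixture is therefore

$$\sum_{j\ge k}\binom rj\bigl(\mathbb E_{\rm odd}\theta^j-\mathbb E_{\rm even}\theta^j\bigr)^2\le4\sum_{j\ge k}64^{-j},$$

and their total variation distance is at most $2\cdot8^{-k}$.

Compare the cases $i=1$ and $i=2$ at a step of a critical segment. The tables of all earlier segments contribute total variation at most $4F8^{-k}\le1/8$. The two current tables contribute at most $\sqrt{e^{1/64}-1}<1/4$, by the chi-square bound. The total is below $1/2$. No report is valid in both cases, so the step is an exploration step with probability at least $1/4$.

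The expected number of exploration steps is thus at least $Fr/(4k)$ under the prior, and hence also for some fixed sequence. $\square$

## Appendix II. Proof of Theorem 5

Like Tian et al. (2021), we hide a fixed action sequence behind random transitions. Their transitions are redrawn in every episode. We use additive secret sharing, so that the sequence stays hidden over many episodes in the same CMP.

**Construction.** A corridor of $d=L-\ell-1\ge L/2$ steps leads from $s_0$ to a state $(0,0)$. It is followed by states $(i,z)$ with $1\le i\le\ell$ and $z\in\mathbb Z_w$, and by a goal $g$. Besides RESET there are actions $\mathrm{set}_a$ and $\mathrm{add}_a$ for $a\in\mathbb Z_w$.

- In the corridor, every action other than RESET moves forward.
- From $(i-1,z)$, the action $\mathrm{set}_a$ leads to $(i,a)$, and $\mathrm{add}_a$ leads to $(i,z+\sigma_{i,a})$.
- From $(\ell,z)$, every action other than RESET leads to $g$ if $z=u$, and to $s_0$ otherwise.
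- From $g$, every action leads to $s_0$.

Draw a secret $x\in\mathbb Z_w^\ell$ uniformly. In each of $F$ segments of length $r=\lfloor Lw/32\rfloor$, draw all shifts $\sigma_{i,a}$ independently and uniformly, and set $u=\sum_i\sigma_{i,x_i}$.

The set actions reach every layer state at all times. Playing $\mathrm{add}_{x_1},\dots,\mathrm{add}_{x_\ell}$ after the corridor, and then any action other than RESET, reaches $g$ in $L$ steps in every segment. This proves the first two claims.

**Counting passes.** Fix a time $t$. Stop the learner at $t$ and append to the current segment a *test run*, which follows the reported policy for $g$ (if there is one) for $4L$ steps from $s_0$ under $P_t$. Any two passes through the layers are separated by the corridor. So each segment, including the test run, meets at most $r/d+1+8\le w/8$ passes. Each pass plays at most one action per layer.

**Comparison with an ideal experiment.** Consider an ideal experiment in which each $u$ is uniform and independent of everything else. There the test run reaches $g$ with probability at most $1/8$, because at most $w/8$ states of the last layer are tried in its segment.

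Say that a segment *covers* $x$ if, for every $i$, the action $\mathrm{add}_{x_i}$ is played from layer $i-1$ during it. In the real experiment, any collection of shifts that omits some $\sigma_{i,x_i}$ is, together with $u$, independent and uniform. So for each $x$, the two experiments give the same probability to every transcript in which no segment covers $x$.

In the ideal experiment $x$ is independent of the transcript, so some segment covers it with probability at most $F8^{-\ell}\le1/8$. Hence the real test run reaches $g$ with probability at most $1/4$.

By Markov's inequality, an acceptable policy reaches $g$ within $4L$ steps with probability at least $1/2$. So $t$ is an exploration step with probability at least $1/2$. Summing over the $Fr$ steps and fixing a worst sequence completes the proof. $\square$

## Appendix III. Proof of Proposition 1

This is the classical trade-off between delay and false alarms (Lorden, 1971). Let $P$ and $P'$ be the two critical CMPs of Appendix I, whose success probabilities are now $(1/2,1/4)$ and $(1/4,1/2)$. No report is valid for both, and the likelihood ratio of any single transition is at least $1/2$.

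Cut $[1,T]$ into windows of $B+1$ steps. Let $\mathcal E_j$ be the event that at most $B$ reports before window $j$ are invalid for $P$, and that some report in window $j$ is valid for $P'$.

If the kernel switches from $P$ to $P'$ at the start of window $j$, then $\mathcal E_j$ has probability at least $3/4$. The event depends on at most $B$ transitions after the switch. So under the constant kernel $P$ it has probability at least $\frac34\,2^{-B}$.

Each $\mathcal E_j$ that occurs contributes a report that is invalid for $P$, so at most $B+1$ of these events can occur together. Taking expectations under $P$ gives

$$\Bigl\lfloor\frac T{B+1}\Bigr\rfloor\cdot\frac34\,2^{-B}\le B+1,$$

and hence $B=\Omega(\log T)$. $\square$
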